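# The Exact Cost of Never Merging in Progressive State Space Disaggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive disaggregation builds a state abstraction of a Markov Decision Process (MDP) by splitting regions according to their Bellman backups, without ever merging them. We determine how large the resulting abstraction has to be. If the optimal value function takes $K$ distinct values, then $2^{K-1}$ regions always suffice, whatever the number of states and the discount factor. This number is optimal. We construct an MDP with $n$ states and only $1+\log_2 n$ optimal values on which every exact progressive method ends with $n$ singletons, even one that knows the solution in advance. The construction also shows that constant relative accuracy can require $2^{\Omega(\sqrt H)}$ regions at effective horizon $H$, whereas $O(H)$ regions suffice with merging. Finally, when $m$ merging steps are allowed, the worst-case size is $2^{\Theta(K/\sqrt{m+1})}$ up to a factor polynomial in $K$.

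## Introduction

A large MDP can have a very simple optimal value function. Grouping its states by optimal value then gives a small abstraction, but this grouping is defined by the very solution one is looking for. A practical method has to discover its regions while it solves the problem.

A natural approach starts from one region and splits a region whenever its states are seen to behave differently. This is the principle of model minimization (Dean and Givan 1997) and of its approximate versions (Dean, Givan, and Leach 1997). Forghieri et al. (2024) made it value-driven. Their Progressive Disaggregation Value Iteration (PDVI) slices regions along the Bellman backup of a piecewise constant function and keeps every earlier split. They prove convergence and observe substantial speed-ups. These gains rely on the number of regions staying small, and the only bound they obtain on this number is the number of states.

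This leaves the basic question open: when a small value abstraction exists, can splitting alone find a small one? We answer it for all splitting rules at once. Let $K$ be the number of distinct optimal values and let $H=1/(1-\gamma)$.

- **The worst-case number of regions is exactly $2^{K-1}$** (Theorems 1 and 2). The upper bound involves neither the number of states nor the horizon. The lower bound holds for every choice of thresholds, weights, abstract value functions and splitting order.
- **No progressive method is polynomial in the horizon** (Corollary 1). At constant relative accuracy the worst case lies between $2^{\Omega(\sqrt H)}$ and $2^{O(H)}$. For robust MDPs it is $2^{\Theta(H)}$.
- **Occasional merging does not remove the obstruction** (Theorem 3). The number of merging steps that is necessary and sufficient for polynomial size is of order $K^2/\log^2K$.

We first formalize the class of methods and give the optimal progressive algorithm. We then construct the matching MDP and extend the lower bound in several directions. The last part studies merging.

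**Related Works** Value abstractions and their errors are studied by Tsitsiklis and Van Roy (1996), Li, Walsh, and Littman (2006) and Abel, Hershkowitz, and Littman (2016). Even-Dar and Mansour (2003) show that finding a minimal approximately equivalent model is NP-hard. Delimpaltadakis and Gleizer (2025) give information-theoretic lower bounds on the size of abstractions of dynamical systems. Our obstruction is of another kind: a small abstraction exists, computation is free, and splitting still cannot reach it. Bertsekas and Castañon (1989) and Chen et al. (2022) rebuild their groups during the iterations, so their methods are not progressive.

The closest lower bounds concern partition refinement for bisimulation (Berkholz, Bonsma, and Grohe 2017; Groote, Martens, and de Vink 2021). We borrow from them the idea of quantifying over all valid sequences of partitions. They bound the work needed to reach the bisimulation quotient, whereas we bound the number of regions needed to separate values. Our algorithm uses two known ideas. One is that the sign of a residual locates the fixed point of a sup-norm contraction (Shellman and Sikorski 2002; Chen, Li, and Yannakakis 2024). The other is iteration over a list of admissible values, used for energy games by Chatterjee et al. (2014). We know of no earlier bound, in either direction, that relates the size of a progressive abstraction to that of the best value abstraction.

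## Problem Setup

**Markov Decision Processes** We consider a finite MDP $\langle\mathcal S,\mathcal A,T,R,\gamma\rangle$ with $\gamma\in(0,1)$. Its optimal Bellman operator

$$(\mathcal T^*V)(s)=\max_{a\in\mathcal A}\Big(R(s,a)+\gamma\sum_{s'}T(s,a,s')V(s')\Big)$$

is a $\gamma$-contraction in sup-norm with fixed point $V^*$. In particular, for every $W$,

$$\|W-V^*\|_\infty\le H\,\|\mathcal T^*W-W\|_\infty. \tag{1}$$

We write $\operatorname{Span}_B(V)=\max_BV-\min_BV$ and $T(s,a,B)=\sum_{s'\in B}T(s,a,s')$.

**Disaggregation Runs** The *signature* of a state $s$ relative to a partition $\mathcal P$ is the list of all numbers $R(s,a)$ and $T(s,a,B)$, for $a\in\mathcal A$ and $B\in\mathcal P$. It determines the backup at $s$ of every function that is piecewise constant on $\mathcal P$.

**Definition 1** (Run). *A run is a sequence of partitions $\mathcal P_0=\{\mathcal S\},\mathcal P_1,\dots,\mathcal P_N$ with the following property. If two states share a region of $\mathcal P_t$ and have the same signature relative to $\mathcal P_t$, then they share a region of $\mathcal P_{t+1}$.*

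*A step is merging if $\mathcal P_{t+1}$ does not refine $\mathcal P_t$. A run with no merging step is progressive. The size of a run is $\max_t|\mathcal P_t|$, and its error is $\max_{B\in\mathcal P_N}\operatorname{Span}_B(V^*)$.*

The definition does not restrict how splits are chosen, and they may depend on the whole model and on $V^*$. PDVI and its $Q$-value variant produce progressive runs, as does splitting by rewards and aggregated transition probabilities. If some function that is piecewise constant on $\mathcal P_N$ is within $\eta$ of $V^*$, the run has error at most $2\eta$.

**Value Abstractions** We compare runs with the following benchmark.

**Definition 2** (Certificate). *A $(K,\epsilon)$-certificate is a function $W$ that takes at most $K$ values, called its levels, and satisfies $\|\mathcal T^*W-W\|_\infty\le\epsilon$.*

If $V^*$ takes $K$ values, it is a $(K,0)$-certificate. When PDVI with tolerance $\epsilon$ stops on $K$ regions, its output is a $(K,2\epsilon)$-certificate.

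PDVI itself has no bound in terms of the smallest certificate. Take an absorbing state $0$ with reward $0$, and states $i=1,\dots,n$. State $i$ earns $1-\gamma i/n$, loops with probability $i/n$, and otherwise moves to $0$. Then $V^*$ takes only the values $0$ and $1$. All rewards are distinct, so for small $\epsilon$ the first slicing of PDVI creates $n+1$ regions.

## An Optimal Progressive Disaggregation

In this section, we show that a $(K,\epsilon)$-certificate can always be approached with $2^{K-1}$ regions. The algorithm receives the list of levels, but not the level of any state. Each region carries a label $(l,h)$, meaning that its states have levels between $\theta_l$ and $\theta_h$. The *width* of this label is $\theta_h-\theta_l$.

**Algorithm 1: Interval Disaggregation**

**Input:** an MDP, levels $\theta_1<\dots<\theta_K$, a tolerance $\epsilon\ge0$.

1. Start with the single region $\mathcal S$, labelled $(1,K)$. Throughout, let $\tilde V$ equal $(\theta_i+\theta_j)/2$ on each region labelled $(i,j)$.
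2. Give one turn to each label $(l,h)$ of width greater than $2\epsilon H$, in order of nonincreasing width. During this turn:
   - compute $(\mathcal T^*\tilde V)(s)$ for all states labelled $(l,h)$;
   - split each region labelled $(l,h)$ into the part where $\mathcal T^*\tilde V\ge\tilde V$, labelled $(l+1,h)$, and the remainder, labelled $(l,h-1)$. Discard empty parts.
3. Return $\tilde V$ and the partition.

**Theorem 1** (Upper Bound). *Suppose that a $(K,\epsilon)$-certificate has all its levels in $\{\theta_1,\dots,\theta_K\}$. Then Algorithm 1 produces a progressive run with at most $2^{K-1}$ regions and at most $\binom K2$ steps. Each state is backed up at most $K-1$ times, and $\|\tilde V-V^*\|_\infty\le2\epsilon H$.*

The proof shows that in a widest region, the sign of the residual always rules out one of the two extreme levels.

*Proof.* Let $W$ be the certificate. We prove by induction that every state labelled $(i,j)$ satisfies $\theta_i\le W(s)\le\theta_j$.

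Consider the turn of $(l,h)$, and let $w$ be its width. A turn only creates strictly narrower labels, so no label reappears after its turn. All current labels therefore have width at most $w$, which gives $\|\tilde V-W\|_\infty\le w/2$. Since $w>2\epsilon H$,

$$\|\mathcal T^*\tilde V-W\|_\infty\le\gamma w/2+\epsilon<w/2 .$$

Let $s$ be labelled $(l,h)$. If $(\mathcal T^*\tilde V)(s)\ge\tilde V(s)$, then $W(s)>\tilde V(s)-w/2=\theta_l$, so $W(s)\ge\theta_{l+1}$. Otherwise $W(s)<\tilde V(s)+w/2=\theta_h$, so $W(s)\le\theta_{h-1}$. This completes the induction.

At the end all widths are at most $2\epsilon H$. Hence $\|\tilde V-W\|_\infty\le\epsilon H$, and (1) gives the error bound.

Each split depends only on signatures, has at most two parts, and lowers $h-l$ by one. The final regions are thus leaves of a binary tree of depth at most $K-1$. A state is backed up once for each split on its branch. □

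Without any list of levels, the same idea gives a bound that is still independent of $|\mathcal S|$ and $|\mathcal A|$.

**Proposition 1.** *Let the rewards lie in $[0,1]$ and let $\delta\in(0,1)$. Error at most $\delta H$ is achieved by a progressive run of size at most $2^{\lceil2H\ln(1/\delta)\rceil}$. It is also achieved by a run with merging of size at most $1+2H/\delta$.*

*Proof.* Label the initial region with $[0,H]$. Suppose that every region has an interval of length $w$ containing its optimal values, and let $\tilde V$ be the midpoint function. Then $\|\mathcal T^*\tilde V-V^*\|_\infty\le\gamma w/2$. Split every region by the sign of $\mathcal T^*\tilde V-\tilde V$. On the nonnegative part $V^*-\tilde V\in[-\gamma w/2,w/2]$, and symmetrically on the other part. Each step therefore multiplies $w$ by $1-1/(2H)$ and at most doubles the number of regions.

For the second claim, put $V_0=0$ and obtain $V_{t+1}$ by rounding $\mathcal T^*V_t$ down to a multiple of $\delta/2$. The level sets of the $V_t$ form a run of the stated size. Moreover $0\le V^*-V_t\le\gamma^tH+\delta H/2$, which is eventually at most $\delta H$. □

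## A Matching Lower Bound

We now show that the number $2^{K-1}$ cannot be improved. From here on we write $L=K-1$.

**Theorem 2** (Lower Bound). *Let $L\ge1$ and $H\ge L^2$. There is an MDP with $2^L$ states, $L$ actions and at most three successors per state-action pair, whose optimal values are $0,1,\dots,L$, with the following property. For every $\Delta\in[0,L)$, every progressive run of error at most $\Delta$ has size at least $2^{L-\lfloor\Delta\rfloor}$.*

Thus an error below $1$ forces all $n=2^L$ states into singletons. Even an error of half the span of $V^*$ forces $\sqrt n$ regions.

The construction ensures that when a run separates a high state from a low one, each takes with it a companion whose value is almost that of the other. Both halves then face almost the original problem.

**Twin States** We build MDPs one state at a time. A new state moves only to itself or to older states, so it leaves all older values unchanged. Define the *rate* and the *value* of an action by

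$$e(s,a)=1-\gamma T(s,a,s),\qquad v(s,a)=\frac{R(s,a)+\gamma\sum_{s'\ne s}T(s,a,s')V^*(s')}{e(s,a)} .$$

The Bellman equation reads $\max_a e(s,a)\big(v(s,a)-V^*(s)\big)=0$. As rates are positive,

$$V^*(s)=\max_a v(s,a). \tag{2}$$

**Definition 3** (Twin). *A copy of $s$ is a new state with the rewards and transitions of $s$, its loops leading to itself. A twin of $s$ toward a state $u\neq s$ is a copy in which part of the loop probability of one action is redirected to $u$.*

The next lemma describes how far this can *pull* the value of an action.

**Lemma 1.** *Let an action of $s$ have rate $e$ and value $v$, and let $v'$ lie strictly between $v$ and $z=V^*(u)$. Put*

$$e'=e\,\frac{z-v}{z-v'} .$$

*If $e'\le1$, then in some twin of $s$ toward $u$ this action has rate $e'$ and value $v'$. The other actions keep their rates and values.*

*Proof.* Redirect probability $(e'-e)/\gamma$. This is positive and at most the loop probability $(1-e)/\gamma$. The new rate is $e'$ and the new value is $\big(ev+(e'-e)z\big)/e'=v'$. □

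Given a run, let $\tau(p,q)$ be the first $t$ at which $p$ and $q$ lie in different regions of $\mathcal P_t$, or $\infty$ if there is none. The next lemma also holds for runs with merging.

**Lemma 2.** *If $s'$ is a twin of $s$ toward $u$, then $s'$ and $s$ share a region of $\mathcal P_t$ for every $t\le\min(\tau(s,u),N)$.*

*Proof.* This holds at $t=0$. Suppose it holds at some $t<\min(\tau(s,u),N)$. Then $s$, $s'$ and $u$ share a region of $\mathcal P_t$. The transitions of $s$ and $s'$ differ only in how probability is divided among these three states. Their signatures are therefore equal, and Definition 1 keeps them together at time $t+1$. □

**Twin Trees** A *twin tree* is a complete binary tree whose nodes are pairs of states. The children of $(p,q)$ are $(p,p')$ and $(q',q)$, where $p'$ is a twin of $p$ toward $q$ and $q'$ is a twin of $q$ toward $p$. The root has depth $0$, and the pairs at depth $j$ contain $2^{j+1}$ distinct states.

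**Lemma 3.** *Let $\tau_0$ be the separation time of the root of a twin tree. Suppose that every pair at depth $j$ has separation time at most $t\le N$, and that no merging step occurs between $\mathcal P_{\tau_0}$ and $\mathcal P_t$. Then $|\mathcal P_t|\ge2^{j+1}$.*

*Proof.* By Lemma 2, separation times do not decrease along a branch. Every pair $(p,q)$ of depth at most $j$ thus has $\tau_0\le\tau(p,q)\le t$.

Fix a pair $(p,q)$ of depth less than $j$. We claim that at time $\tau(p,q)$, every state in the subtree of $(p,p')$ lies in the region of $p$. Lemma 2 gives this for $p'$. Every further state is a twin of one member of a pair in this subtree, toward the other member. That pair has separation time at least $\tau(p,q)$, so the claim follows from Lemma 2 by induction on depth. Likewise, every state in the subtree of $(q',q)$ lies in the region of $q$ at that time.

Now take two distinct states at depth $j$. Either they form a pair, or they descend from different children of some pair. In both cases they lie in different regions at some time between $\tau_0$ and $t$. Without merging they remain apart in $\mathcal P_t$. □

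It remains to build a deep twin tree with few values and all rates at most $1$. Repeatedly pulling one action would make its rate grow exponentially. We avoid this by using a fresh action for every upward pull.

*Proof of Theorem 2.* The actions are $0,\dots,L-1$. Call an action *idle* if it has reward $0$ and loops with probability one. It then has rate $1-\gamma$ and value $0$.

The root pair consists of two absorbing states. All their actions are idle, except that action $0$ of the first earns $(1-\gamma)L$. We build a twin tree of depth $L-1$ in which every pair $(p,q)$ at depth $j$ has the following properties.

1. The values $h=V^*(p)$ and $l=V^*(q)$ are integers in $[0,L]$, and $h-l=L-j$.
2. One action of $p$, its *leading* action, has value $h$ and rate at most $(1-\gamma)L$. All other actions of $p$ have value at most $l$.
3. All actions of index greater than $j$ are idle in both $p$ and $q$.

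The root has these properties. Suppose $(p,q)$ has them at depth $j\le L-2$, so that $h-l\ge2$.

To obtain $p'$, pull the leading action of $p$ toward $q$, down to the value $l+1$. Lemma 1 multiplies its rate by $h-l$, so the new rate is at most $(1-\gamma)L^2\le1$. Property 2 and (2) give $V^*(p')=l+1$. The pair $(p,p')$ has the three properties at depth $j+1$, with the same leading action.

To obtain $q'$, pull the idle action $j+1$ of $q$ toward $p$, up to the value $h-1$. Its rate becomes $(1-\gamma)h\le(1-\gamma)L$. The other actions of $q'$ have value at most $V^*(q)=l$. Hence $V^*(q')=h-1$, and $(q',q)$ has the three properties with leading action $j+1$.

The resulting MDP has $2^L$ states and takes each of the values $0,\dots,L$. Each action has been pulled up at most once and down at most once, so it has at most three successors.

A run of error at most $\Delta$ separates every pair at depth $L-\lfloor\Delta\rfloor-1$, because the two values of such a pair differ by $\lfloor\Delta\rfloor+1$. Lemma 3 concludes the proof. □

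We can now state the dependence on the horizon.

**Corollary 1.** *Fix $\gamma$ and $\delta\in(0,1)$. Over MDPs with rewards in $[0,1]$, the worst-case size of the smallest progressive run of error at most $\delta H$ lies between*

$$2^{(1-\delta)\lfloor\sqrt H\rfloor}\qquad\text{and}\qquad 2^{\lceil2H\ln(1/\delta)\rceil}.$$

*With merging, size $1+2H/\delta$ always suffices.*

*Proof.* Apply Theorem 2 with $L=\lfloor\sqrt H\rfloor$ and $\Delta=\delta L$, then multiply the rewards by $H/L$. They become $0$ or $1$. The upper bounds are Proposition 1. □

## Scope of the Lower Bound

We next show that the obstruction already occurs in policy evaluation, that it is stronger in robust MDPs, and that it remains when only a good policy is wanted.

In a *robust MDP*, each action has finitely many variants, each with its own reward and transitions. The Bellman operator maximizes over actions the minimum over variants, and signatures list all variants. The proofs of Theorem 1 and Proposition 1 apply unchanged.

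**Proposition 2.** *Let $L\ge2$ and $\Delta\in[0,L)$. In each of the following settings, some instance forces progressive runs to have size at least $2^{L-\lfloor\Delta\rfloor}$.*

1. *There is a single action, $H\ge L!$, the values are $0,\dots,L$, and the error is at most $\Delta$.*
2. *The MDP is robust, $H\ge L$, the values are $0,\dots,L$, and the error is at most $\Delta$.*
3. *We have $H\ge L^2$, and $V^*$ takes at most $2L+1$ values, all in $[0,L]$. The only requirement is a deterministic policy $\pi$ with $\|V^*-V^\pi\|_\infty\le\gamma\Delta$, whose action at a state depends on its region and signature in the last partition.*

*Proof.* 1. Start from two absorbing states with values $L$ and $0$. At a pair with values $(h,l)$, pull the only action to obtain $V^*(p')=l+1$ and $V^*(q')=h-1$. Each pull multiplies a rate by $h-l$, so all rates are at most $(1-\gamma)L!\le1$.

2. In the construction of Theorem 2, give every action a second variant that loops with reward $(1-\gamma)L$. This variant has value $L$. Equation (2) remains true if the value of an action is defined as the minimum of the values of its variants. Construct $q'$ as before, using the first variant. To construct $p'$, pull the second variant of the leading action down to $l+1$. That variant has not been modified before, so its new rate is $(1-\gamma)(L-l)$. All rates are now at most $(1-\gamma)L\le1$. The values of the actions are as in Theorem 2, and Lemma 3 applies.

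3. For each pair $(p,q)$ in Theorem 2, add two states with zero rewards. In the first, action $0$ leads to $p$ and all other actions lead to $q$. In the second, $p$ and $q$ are exchanged. Both have optimal value $\gamma V^*(p)$. If $p$ and $q$ are never separated, the two new states always have the same region and signature. The policy then sends one of them to $q$ and loses at least $\gamma(V^*(p)-V^*(q))$. So every pair whose values differ by more than $\Delta$ is separated, and Lemma 3 applies. □

Part 2 with $L=\lfloor H\rfloor$, rescaled as in Corollary 1, matches Proposition 1. For robust MDPs at fixed relative accuracy, the worst-case size is therefore $2^{\Theta(H)}$.

Definition 1 excludes splits based on state names or external features. Such splits do not help a deterministic algorithm that learns about the model through signatures.

**Proposition 3** (Arbitrary Splits). *Consider a deterministic algorithm that starts from one region. At each step it is shown the signatures of all states relative to its current partition, and it either stops or chooses an arbitrary strict refinement. Let $H\ge L^2$. On some MDP with optimal values in $\{0,\dots,L\}$, the algorithm either reaches $2^L$ regions or stops with $V^*$ nonconstant on a region.*

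*Proof.* Put $M=2^L$. We build the MDP while the algorithm runs, and we stop if it reaches $M$ regions. We maintain *couples* $(X,Y)$ of disjoint pools of states. The two pools of a couple lie in one region. Their members are copies of $p$ and of $q$, for a pair with properties 1–3 from the proof of Theorem 2. Initially there is one couple, with $2^M4^L$ copies of each root state.

After each refinement, replace every pool by its largest intersection with a region. Discarded states keep their current definitions forever. Then consider each couple whose pools now lie in different regions. If its values differ by $1$, retire it. Otherwise:

- remove one state $x$ from $X$ and one state $y$ from $Y$;
- divide the remainders as evenly as possible into $X_1,X_2$ and $Y_1,Y_2$;
- redefine the members of $X_2$ as twins of $x$ toward $y$, and those of $Y_2$ as twins of $y$ toward $x$, as in Theorem 2;
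- continue with the couples $(X_1,X_2)$ and $(Y_2,Y_1)$.

These changes preserve every signature already shown, since $X\cup Y$ lay in one region of every earlier partition. They change no other value, since a pool member has no incoming transition except its own loops.

A refinement that adds $k$ regions divides a pool size by at most $k+1\le2^k$. All refinements together thus divide it by at most $2^M$. A pool is subdivided at most $L-1$ times, and each subdivision divides a size of at least $4$ by at most $4$. So no pool ever runs out.

If a couple remains when the algorithm stops, its region contains two optimal values. Otherwise the $M$ retired pools are pairwise separated, and there are at least $M$ regions. □

## How Much Merging Is Needed

One could hope to keep disaggregation small by occasionally coarsening the partition. We now quantify this. Let $F(K,m)$ be the worst-case size of the smallest zero-error run with at most $m$ merging steps. The worst case is over all MDPs, with any discount factor, whose optimal value function takes at most $K$ values. Theorems 1 and 2 give $F(K,0)=2^{K-1}$.

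**Theorem 3** (Merging Trade-off). *For all $K\ge2$ and $m\ge0$,*

$$2^{\lfloor K/(2\lceil\sqrt{m+1}\,\rceil)\rfloor}\;\le\;F(K,m)\;\le\;K^4\exp\!\Big(\frac{\sqrt2\,K}{\sqrt{m+1}}\Big).$$

*The lower bound holds with a single action, and for errors up to half the span of $V^*$. Moreover, even with unlimited merging, some MDP with $K$ optimal values requires $\binom K2$ steps to reach zero error.*

The lower bounds use twin trees arranged in sequence. The following device links one to the next.

**Lemma 4** (Relay). *In a single-action MDP, let $p,q$ have values $h>l$. Let $h',l'$ be such that $\lambda=(h'-l')/(h-l)$ lies in $(0,\gamma]$. One can add states $p^\circ,q^\circ$ with values $h',l'$ such that, in every run, $\tau(p^\circ,q^\circ)\ge\tau(p,q)+1$.*

*Proof.* Give both states the rate $e=(1-\gamma)/(1-\lambda)\le1$ and the reward $e(h'-\lambda h)=e(l'-\lambda l)$. When they do not loop, they move to $p$ and $q$ respectively. This happens with probability $\lambda e/\gamma$, so their values are $h'$ and $l'$. While $p,q$ share a region and $p^\circ,q^\circ$ share a region, the new states have equal signatures. Induction on time gives the claim. □

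*Proof of Theorem 3.* **Upper bound.** Run Algorithm 1 with $\epsilon=0$. Divide its turns into $m+1$ consecutive groups of at most $\lceil\binom K2/(m+1)\rceil$ turns. Between groups, merge all regions with equal labels.

During a group, at most $K^2$ regions have not yet been processed. Every other region is determined by four items: its label $I$ at the start of the group, its label $J$ just before its latest split, the sequence of labels from $I$ to $J$, and the outcome of that split.

Suppose $J$ is obtained from $I$ by raising the lower index by $a$ and lowering the upper index by $b$. All $(a+1)(b+1)$ labels nested between $J$ and $I$ have their turns in this group, because turns are ordered by width. Hence $ab\le K^2/(2(m+1))$. The number of possible sequences is

$$\binom{a+b}{a}=\sum_i\binom ai\binom bi\le\sum_i\frac{(ab)^i}{(i!)^2}\le\exp\big(2\sqrt{ab}\big).$$

The size is thus at most $K^2+2\binom K2^2\exp(\sqrt2K/\sqrt{m+1})$, which implies the stated bound.

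**Lower bound.** Put $c=\lceil\sqrt{m+1}\,\rceil$ and $u=\lfloor K/(2c)\rfloor$. We may assume $u\ge1$. For $j=ac+b$ with $0\le a,b<c$, set

$$h_j=u(2c^2-ac),\qquad l_j=ub,\qquad\text{so that}\qquad h_j-l_j=u(2c^2-j).$$

A *block of stage $j$* is a single-action twin tree of depth $u-1$ with root values $(h_j,l_j)$. As in Proposition 2, a pair with values $(h,l)$ has children with values $(h,l+1)$ and $(h-1,l)$. The values of each bottom pair then differ by $u(2c^2-j-1)+1$. This exceeds the difference at a root of stage $j+1$.

Start with one block of stage $0$, rooted at two absorbing states. To every bottom pair of every block of stage $j<c^2-1$, attach a relay with values $(h_{j+1},l_{j+1})$. Use it as the root of a block of stage $j+1$. Every rate in this finite construction is $1-\gamma$ times a number that does not depend on $\gamma$. The construction is therefore valid for $\gamma$ close enough to $1$.

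The higher states of the pairs take at most $cu$ values, and so do the lower states. Thus $V^*$ takes at most $K$ values. Its span is $2uc^2$, and the two values of every pair differ by more than $uc^2$. A run whose error is at most half the span must separate every pair.

Given such a run, choose one block of each stage as follows. In the current block, take a bottom pair with the largest separation time $t_j$, and follow its relay. Put $t_{-1}=0$. By Lemmas 2 and 4, all separation times in the chosen block of stage $j$ lie in $(t_{j-1},t_j]$. These $c^2\ge m+1$ intervals of steps are disjoint, so one of them contains no merging step. Lemma 3 applied to that block gives $2^u$ regions.

**Number of steps.** The levels $1,2,4,\dots,2^{K-1}$ have $\binom K2$ distinct positive differences. Start with two absorbing states at the extreme levels. Attach relays through all the other pairs of levels, in decreasing order of difference, with $\gamma$ close enough to $1$. By Lemma 4, the last pair cannot be separated before step $\binom K2$. □

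Algorithm 1 is therefore worst-case optimal in both its number of regions and its number of steps.

## Conclusion

We have determined the cost of keeping every split. A value abstraction with $K$ regions guarantees a progressive one with $2^{K-1}$ regions, and no smaller bound holds. Better thresholds, weights or abstract solvers cannot change this, and neither can a small number of merges. A deterministic method that reads the model through its current regions needs frequent merging to have a polynomial size guarantee.

Several questions remain. For ordinary MDPs, the exponent in the horizon lies between $\sqrt H$ and $H$, and we have closed this gap only for robust MDPs. Algorithm 1 needs the list of levels, so the best size attainable by a progressive algorithm that must also discover them is open. Finally, our lower bounds do not cover methods that randomly separate states with equal signatures, or that split along several-step ground backups.
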